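\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bw}{\bar w}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Sharp uniformity of strong subregularity on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
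\maketitle

\begin{abstract}
We study parametric inclusions that are strongly metrically subregular around each point of a compact set of solutions. T.~Roubal proved that the constant of subregularity can be chosen uniformly, and stated that the same is true of the radius on which the estimate holds. We show that the second statement fails, and we determine what replaces it. Suppose that the graphs are piecewise flat, a condition that covers smooth perturbations of semialgebraic mappings and, in Banach spaces, of finite unions of convex graphs. Then the estimate holds with a uniform radius, and with any constant above the largest modulus, outside a bounded number of annuli. For semialgebraic mappings the annuli can be removed by measuring the distance to a finite set. To come within a factor $1+\eps$ of the largest modulus, $O(\log\log(1/\eps))$ points suffice, and this order is optimal. We apply the results to solution trajectories.
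\end{abstract}

\section{Introduction}

Strong metric subregularity bounds the distance to a solution by a multiple of the residual, see \cite{CDK,DR}. H.~Gfrerer and J.~V.~Outrata \cite{GO22} introduced its version \emph{around} a point in connection with the semismooth$^*$ Newton method, and characterized it by tangent cones in \cite{GO23}. This version requires one constant for all nearby points of the graph, but lets the radius of validity of the estimate depend on the point.

For path-following one would like to control the radius too. Given mappings $G_t=f(t,\cdot)+F$ and a compact set $\Omega$ of pairs $(t,\bx)$ with $0\in G_t(\bx)$, one asks for $\kappa,a>0$ such that
\begin{equation}\label{U}
\|u-\bx\|\le\kappa\dist(0,G_t(u))\quad\text{whenever}\quad (t,\bx)\in\Omega\ \text{ and }\ \|u-\bx\|\le a .
\end{equation}
Uniformity theorems for metric regularity and strong regularity are proved in \cite{CPR}. For strong subregularity around a point, the closest result is due to T.~Roubal \cite[Theorem 3.2]{R}, see also \cite[Section 4]{RV}. Its part (iii) provides a uniform constant, with a radius that depends on the point; the recent analysis in \cite{R26} uses uniformity of the same kind. Its part (iv) asserts \eqref{U}. However, \eqref{U} can fail already for $F(x)=|x|$, see Example~\ref{exAbs}.

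Our aim is to find the estimates that do hold with a uniform radius. Under the assumptions of \cite{R}, we identify the threshold $\kappa_\Omega$ for the uniform constant and obtain \eqref{U} locally on an open dense part of $\Omega$. The main results need one more assumption, piecewise flatness, which cannot be omitted. It is automatic when $f$ is smooth and $F$ is semialgebraic, and so for variational inequalities over polyhedra, second-order cones and semidefinite cones. Under it, the estimate in \eqref{U} holds with any constant above $\kappa_\Omega$ outside a bounded number of annuli of bounded ratio (Theorem~\ref{thmMain}). In the semialgebraic case, for the constant $(1+\eps)\kappa_\Omega>0$, the annuli occupy $O(\log(1/\eps))$ dyadic scales. They disappear if $\bx$ is replaced by a set of $O(\log\log(1/\eps))$ points (Theorem~\ref{thmSharp}). Both orders are optimal.

Section~2 contains the definitions, the counterexamples and the geometric tools. In Section~3 we prove a local structure theorem, then the uniform estimates on compact sets, and finally a version for solution trajectories. The passage from local to uniform statements follows \cite{CPR,R}. For definable graphs we rely on the decomposition theorem of K.~Kurdyka and A.~Parusi\'nski \cite{K,KP}.

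\section{Preliminaries}

Unless stated otherwise, $X$ and $Y$ denote Banach spaces, $X\times Y$ carries the maximum norm, and $P$ denotes a metric space. We write $\ball[x,r]$ and $\ball(x,r)$ for closed and open balls, and we put $\dist(x,\emptyset)=\inf\emptyset=\infty$. An \emph{annulus} with centre $x$ and ratio $\Lambda$ is a set $\{u: r\le\|u-x\|\le\Lambda r\}$ with $r>0$. The tangent cone $T_\Gamma(w)$ to a set $\Gamma$ at $w\in\Gamma$ consists of the limits of $(w_j-w)/\tau_j$ with $w_j\in\Gamma$ and $\tau_j\downarrow0$. Graphs are not assumed to be closed.

\begin{definition}
Let $F:X\tto Y$. For $(x,y)\in\gph F$, let $\subreg(F;x,y)$ be the infimum of all $\kappa>0$ for which there is $r>0$ such that
\[
\|u-x\|\le\kappa\dist(y,F(u))\quad\text{for each}\quad u\in\ball[x,r].
\]
For $(\bx,\by)\in\gph F$ put
\[
\sigma(F;\bx,\by):=\inf_{\delta>0}\ \sup\{\subreg(F;x,y):(x,y)\in\gph F\cap\ball[(\bx,\by),\delta]\}.
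\]
The mapping $F$ is \emph{strongly metrically subregular at} $(\bx,\by)$ if $\subreg(F;\bx,\by)<\infty$, and \emph{around} $(\bx,\by)$ if $\sigma(F;\bx,\by)<\infty$.
\end{definition}

\begin{remark}\label{remLocal}
The number $\subreg(F;x,y)$ is also the infimum of all $\kappa>0$ such that, for some $\delta>0$, we have $\|u-x\|\le\kappa\|v-y\|$ for each $(u,v)\in\gph F\cap\ball[(x,y),\delta]$. To see this, take $r=\min\{\delta,\kappa\delta\}$. Hence $\subreg(F;x,y)\le\kappa$ implies
\[
T_{\gph F}(x,y)\subset K_\kappa:=\{(\xi,\zeta)\in X\times Y:\|\xi\|\le\kappa\|\zeta\|\}.
\]
In finite dimensions the converse follows by taking limits of normalized differences. This is the graphical derivative criterion, see \cite[Section 4E]{DR}.
\end{remark}

The first example shows how the radius can degenerate.

\begin{example}\label{exAbs}
Let $F(x)=|x|$ on $\R$. Then $\subreg(F;x,|x|)=1$ for each $x$. Take a nonempty closed nowhere dense set $D\subset P:=[0,1]$ and put
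\[
x(t):=\dist(t,D),\qquad f(t,u):=-x(t),\qquad \Omega:=\{(t,x(t)):t\in P\}.
\]
The assumptions of \cite[Theorem 3.2]{R}, recalled as (A1) and (A2) below, are satisfied. Both $x(t)$ and $-x(t)$ solve $0\in G_t(u)$. So for all $\kappa$ and $a$ the estimate \eqref{U} fails in every neighborhood of every point of $D\times\{0\}$. This disproves Theorems 3.2(iv), 3.3 and 3.4(iv) of \cite{R}. The perturbation result invoked there keeps the point $\bx$ fixed, whereas here it moves with $t$.

For later use, note that for $x>0$ and $\lambda>1$ we have
\begin{equation}\label{absbad}
|u-x|>\lambda\,|F(u)-F(x)|\quad\Longleftrightarrow\quad \frac{2\lambda x}{\lambda+1}<x-u<\frac{2\lambda x}{\lambda-1}.
\end{equation}

Uniqueness of solutions does not restore \eqref{U}. For $G_t(u):=(|u|-t,\min\{u,0\}^2)\in\R^2$ with $t\in[0,1]$, the only solution is $u=t$ and (A1), (A2) hold again. The point $u=-t$ has residual $t^2$ and lies at distance $2t$ from the solution.
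\end{example}

Both graphs in this example consist of two pieces of the following kind.

\begin{definition}
Let $\kappa>0$. A set $S\subset X\times Y$ is a \emph{$\kappa$-branch} if $\|u-x\|\le\kappa\|v-y\|$ for each $(x,y),(u,v)\in S$.
\end{definition}

If $X$ and $Y$ are Hilbert spaces, then by Kirszbraun's theorem \cite[Chapter 1]{BL} each $\kappa$-branch is contained in $\{(\psi(v),v):v\in Y\}$ for some $\kappa$-Lipschitz $\psi:Y\to X$.

We will often use the following standard consequence of the triangle inequality, cf.\ \cite{CDK}. If $\|g(u)-g(x)\|\le\mu\|u-x\|$ and $\kappa\mu<1$, then
\begin{equation}\label{pert}
\|u-x\|\le\kappa\|(v-g(u))-(y-g(x))\|\quad\Longrightarrow\quad\|u-x\|\le\frac{\kappa}{1-\kappa\mu}\|v-y\|.
\end{equation}

\begin{lemma}\label{lemAnnuli}
Let $S\subset X\times Y$ be covered by $N$ $\kappa$-branches, let $(x,y)\in X\times Y$, and let $\lambda>\kappa$. Then
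\[
E:=\{u\in X:\|u-x\|>\lambda\|v-y\|\text{ for some $v$ with }(u,v)\in S\}
\]
is covered by $N$ annuli with centre $x$ and ratio $(\lambda+\kappa)/(\lambda-\kappa)$. If $\dim X=n<\infty$ and $\vol$ is the outer Lebesgue measure, then
\[
\vol(E\cap\ball[x,r])\le N(\kappa/\lambda)^n\vol\ball[x,r]\quad\text{for each}\quad r>0.
\]
If $(x,y)\in S$, both statements hold with $N-1$ in place of $N$.
\end{lemma}

\begin{proof}
Put $\theta:=\kappa/\lambda$ and let $E_i$ be the part of $E$ coming from the $i$-th branch. It is empty if that branch contains $(x,y)$. For $u,u'\in E_i$, with corresponding $v,v'$, we have
\[
\|u-u'\|\le\kappa\|v-v'\|\le\theta\big(\|u-x\|+\|u'-x\|\big).
\]
Thus $0<(1-\theta)\|u-x\|\le(1+\theta)\|u'-x\|$, so $E_i$ lies in one annulus of the stated ratio. Moreover, the closure $D$ of $E_i\cap\ball[x,r]$ has diameter at most $2\theta r$. In finite dimensions the Brunn--Minkowski inequality gives $\vol D\le\vol\frac12(D-D)\le\vol\ball[0,\theta r]$.
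\end{proof}

Strong subregularity around a point does not by itself bound the number of branches.

\begin{example}\label{exZigzag}
Let $F:\R\to\R$ be the Lipschitz function with $F(0)=0$ whose slope is given as follows. On $[4^{-j},2\cdot4^{-j}]$, $j\ge1$, it is alternately $1$ and $-1$ on $2^{j+1}$ subintervals of equal length. Elsewhere it is $1$. For $u\in[4^{-j},4^{-j+1}]$ we have $F(u)\ge4^{-j}/2\ge u/8$, and $\subreg(F;x,F(x))=1$ for $x\ne0$. Hence $\sigma\le8$ on the whole graph.

Put $G_t(u):=F(u)-F(t)$ and $\Omega:=\{(t,t):t\in[0,1]\}$. For $t=4^{-j}$, all the points $t+2^i8^{-j}$, $i=0,\dots,j$, are zeros of $G_t$ in $\ball[t,4^{-j}]$. They lie on different branches, and an annulus with centre $t$ and ratio $\Lambda$ contains at most $1+\log_2\Lambda$ of them.
\end{example}

We exclude such behaviour by a geometric condition. It is a piecewise and weakened form of the tangential approximation property of A.~Shapiro, see \cite{S}.

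\begin{definition}
Let $\Gamma$ be a subset and $\bw$ a point of a Banach space. For $\eta>0$, let $T^\eta$ be the union of the cones $\pm T_\Gamma(w)$ over $w\in\Gamma\cap\ball[\bw,\eta]$. We call $\Gamma$ \emph{piecewise flat} at $\bw$ if for each $\eta>0$ there is $\delta\in(0,\eta]$ such that $\Gamma\cap\ball[\bw,\delta]$ is a union of finitely many sets $\Gamma_i$ with
\[
\dist(w'-w,T^\eta)\le\eta\|w'-w\|\quad\text{for each}\quad w,w'\in\Gamma_i.
\]
\end{definition}

Below, \emph{definable} means definable in a fixed o-minimal structure on the real field; see \cite{DM} for the facts recalled here. A definable set is a finite disjoint union of definable $C^1$ manifolds. The members of a definable family have a bounded number of connected components. The structure is \emph{polynomially bounded} if each definable function of one variable grows at most polynomially at infinity. Semialgebraic sets and globally subanalytic sets form such structures. We also need the following result of \cite[Section 1]{KP}, which goes back to \cite{K}.

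\begin{theorem}\label{thmKP}
For each $d$ there is a constant $c_d$ with the following property. Every bounded definable subset of $\R^d$ is a finite union of definable sets, in each of which any two points $w,w'$ can be joined by an arc of length at most $c_d\|w'-w\|$.
\end{theorem}

A well-known consequence is that definable functions with bounded derivative are piecewise Lipschitz. The next lemma is a variant of that argument.

\begin{lemma}\label{lemFlat}
Let $\Gamma\subset\R^d$ be bounded and definable and let $\eta>0$. Then $\Gamma$ is a union of finitely many sets $\Gamma_i$ such that $\dist(w'-w,T_\Gamma(w))\le\eta\|w'-w\|$ for each $w,w'\in\Gamma_i$.
\end{lemma}

\begin{proof}
We may use the Euclidean norm. Split $\Gamma$ into definable $C^1$ manifolds and let $\Sigma$ be one of them. The orthogonal projection $\Pi_w$ onto $T_\Sigma(w)$ is a bounded definable function of $w\in\Sigma$. Split $\Sigma$ into finitely many definable sets on which $\|\Pi_w-\Pi_{w'}\|\le\eta/c_d$, and apply Theorem~\ref{thmKP} to each of them.

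Let $w,w'$ lie in one of the resulting sets, and let $\gamma$ be the arc joining them, parametrized by length. Since $\gamma$ lies in $\Sigma$, we have $\dot\gamma=\Pi_\gamma\dot\gamma$ almost everywhere. Therefore
\[
\|w'-w-\Pi_w(w'-w)\|\le\int\|(\Pi_{\gamma(s)}-\Pi_w)\dot\gamma(s)\|\,ds\le\eta\|w'-w\|.
\]
Finally, $\Pi_w(w'-w)\in T_\Sigma(w)\subset T_\Gamma(w)$.
\end{proof}

\begin{proposition}\label{propFlat}
Convex subsets of Banach spaces and definable subsets of $\R^d$ are piecewise flat at every point. Piecewise flatness is preserved by finite unions and by local $C^1$ diffeomorphisms.
\end{proposition}

\begin{proof}
For a convex set we have $w'-w\in T_\Gamma(w)$. For a definable set, apply Lemma~\ref{lemFlat} to $\Gamma\cap\ball[\bw,\eta]$. The claim on unions holds because tangent cones grow with the set.

Let $\Psi$ be a $C^1$ diffeomorphism defined near $\bw$, and restrict $\Gamma$ to its domain. Take the pieces of $\Gamma$ for a small $\eta'$. For distinct $w,w'$ in one piece there are $w''\in\Gamma\cap\ball[\bw,\eta']$ and $h\in\pm T_\Gamma(w'')$ with $\|w'-w-h\|\le2\eta'\|w'-w\|$. Then $\Psi'(w'')h\in\pm T_{\Psi(\Gamma)}(\Psi(w''))$. By continuity of $\Psi'$,
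\[
\|\Psi(w')-\Psi(w)-\Psi'(w'')h\|\le o(1)\|w'-w\|
\]
uniformly as $\eta'\downarrow0$. Since $\Psi^{-1}$ is Lipschitz near $\Psi(\bw)$, the images of the pieces have the required property when $\eta'$ is small enough.
\end{proof}

\begin{definition}
A mapping $H:X\tto Y$ is a \emph{model} of $G:X\tto Y$ at $\bx$ if $G=g+H$, where $g:X\to Y$ vanishes at $\bx$ and, for each $\mu>0$, is $\mu$-Lipschitz on some neighborhood of $\bx$.
\end{definition}

Every mapping is a model of itself. If $H$ is a model of $G$ at $\bx$ and $\by\in G(\bx)$, then $\sigma(H;\bx,\by)=\sigma(G;\bx,\by)$. This follows from Remark~\ref{remLocal} and from \eqref{pert} applied to $g$ and to $-g$.

\section{Uniformity of the constant and of the radius}

We begin with a single mapping. For a piecewise flat graph, strong subregularity around a point is equivalent to a covering by finitely many branches, with no loss in the constant.

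\begin{theorem}\label{thmLocal}
Let the graph of $H:X\tto Y$ be piecewise flat at $(\bx,\by)\in\gph H$. Then $\sigma(H;\bx,\by)$ is the infimum of all $\kappa>0$ such that, in some neighborhood of $(\bx,\by)$, the graph of $H$ is covered by finitely many $\kappa$-branches.
\end{theorem}

\begin{proof}
Suppose that finitely many $\kappa$-branches cover $\gph H\cap W$, where $W$ is an open neighborhood of $(\bx,\by)$. Passing to closures, we may assume that they are closed. Fix any $(x,y)\in\gph H\cap W$. Each point of the graph close enough to $(x,y)$ lies in a branch containing $(x,y)$. So $\subreg(H;x,y)\le\kappa$ by Remark~\ref{remLocal}, and thus $\sigma(H;\bx,\by)\le\kappa$.

Conversely, let $\sigma(H;\bx,\by)<k<\kappa$. The function $(\xi,\zeta)\mapsto\|\xi\|-k\|\zeta\|$ is $(1+k)$-Lipschitz and is nonpositive on $K_k$. Hence, if $(1+k)\eta<1$, then
\begin{equation}\label{cone}
\dist((\xi,\zeta),K_k)\le\eta\|(\xi,\zeta)\|\quad\Longrightarrow\quad\|\xi\|\le\frac{k+(1+k)\eta}{1-(1+k)\eta}\,\|\zeta\|.
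\end{equation}
For small $\eta$ the fraction is less than $\kappa$, and $T^\eta\subset K_k$ by Remark~\ref{remLocal}. The pieces $\Gamma_i$ of the graph are then $\kappa$-branches.
\end{proof}

In finite dimensions, piecewise flatness is the weakest condition that yields this conclusion and is invariant under linear changes of coordinates.

\begin{proposition}\label{propNec}
Let $\bw\in\Gamma\subset\R^d$ with $d\ge2$. For a linear isomorphism $L:\R^d\to\R\times\R^{d-1}$, let $H_L:\R\tto\R^{d-1}$ have the graph $L(\Gamma)$. Suppose that, whenever $H_L$ is strongly metrically subregular around $L\bw$, its graph is covered near $L\bw$ by finitely many $\kappa$-branches for some $\kappa$. Then $\Gamma$ is piecewise flat at $\bw$.
\end{proposition}

\begin{proof}
Fix any $\eta>0$, and let $D$ be the compact set of unit vectors $e$ with $\dist(e,T^\eta)\ge\eta$. For $e\in D$ choose $L$ with $Le=(1,0)$. The closure of the symmetric cone $L(T^\eta)$ meets $\R\times\{0\}$ only at the origin, so it lies in $K_c$ for some $c$. By Remark~\ref{remLocal}, $H_L$ is strongly metrically subregular around $L\bw$. Thus, near $\bw$, the set $\Gamma$ splits into finitely many pieces such that differences of points of one piece lie in a closed cone $C_e:=L^{-1}(K_\kappa)$. This cone does not contain $e$.

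The complements of finitely many cones $C_e$ cover $D$. In the common refinement of the corresponding splittings, no normalized difference of two points of one piece belongs to $D$. This is the required property.
\end{proof}

We turn to parametric problems. Let $\Omega\subset P\times X$ be nonempty and compact, let $F:X\tto Y$, let $f:P\times X\to Y$ be continuous, and put $G_t:=f(t,\cdot)+F$. Each of the following assumptions is meant to hold for every $(t,\bx)\in\Omega$.
\begin{enumerate}
\item[(A1)] We have $0\in G_t(\bx)$, and $G_t$ is strongly metrically subregular around $(\bx,0)$.
\item[(A2)] For each $\mu>0$ there is $\alpha>0$ such that $f(s,\cdot)-f(t,\cdot)$ is $\mu$-Lipschitz on $\ball[\bx,\alpha]$ for each $s\in\ball[t,\alpha]$.
\item[(A3)] The mapping $G_t$ has a model at $\bx$ whose graph is piecewise flat at $(\bx,0)$.
\end{enumerate}
The first two are the assumptions of \cite[Theorem 3.2]{R}. If $f(t,\cdot)$ is strictly differentiable at $\bx$ with derivative $A$, then
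\begin{equation}\label{lin}
H(u):=f(t,\bx)+A(u-\bx)+F(u)
\end{equation}
is a model of $G_t$ at $\bx$. By Proposition~\ref{propFlat}, (A2) and (A3) therefore hold whenever the derivative $D_xf$ is continuous on $P\times X$ and $\gph F$ is definable or is a finite union of convex sets.

Put
\[
\kappa_\Omega:=\sup_{(t,\bx)\in\Omega}\sigma(G_t;\bx,0).
\]
Once $a>0$ and $(t,\bx)\in\Omega$ are given, we denote the set where the subregularity estimate fails by
\[
E_\lambda(x,y):=\{u\in\ball[\bx,a]:\|u-x\|>\lambda\dist(y,G_t(u))\}.
\]

\begin{lemma}\label{lemLoc}
Assume {\rm(A2)}. Let $(t,\bx)\in\Omega$, let $H$ be a model of $G_t=g+H$ at $\bx$, and let $\mu,\rho>0$. Put $g_s:=g+f(s,\cdot)-f(t,\cdot)$, so that $G_s=g_s+H$. Then for each sufficiently small $\delta>0$ and each $s\in\ball[t,\delta]$, the mapping $g_s$ is $\mu$-Lipschitz on $\ball[\bx,\delta]$, and $(u,v)\mapsto(u,v-g_s(u))$ maps
\[
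\Gamma_s:=\gph G_s\cap\ball[(\bx,0),\delta]\quad\text{into}\quad\gph H\cap\ball[(\bx,0),\rho].
\]
\end{lemma}

\begin{proof}
The Lipschitz bound follows from (A2) and the definition of a model, both used with $\mu/2$. For $(u,v)\in\Gamma_s$ we then have $\|v-g_s(u)\|\le\delta+\mu\delta+\|f(s,\bx)-f(t,\bx)\|$. Since $f$ is continuous, this is at most $\rho$ for small $\delta$.
\end{proof}

We can now prove the uniformity theorem. Part (i) sharpens \cite[Theorem 3.2(iii)]{R}, and the other parts take the place of \eqref{U}.

\begin{theorem}\label{thmMain}
Assume {\rm(A1)} and {\rm(A2)}. Then the supremum $\kappa_\Omega$ is finite and attained. For each $\kappa>\kappa_\Omega$:
\begin{enumerate}
\item[\rm(i)] there is $a>0$ such that $\subreg(G_t;x,y)<\kappa$ for each $(t,\bx)\in\Omega$ and each $(x,y)\in\gph G_t\cap\ball[(\bx,0),a]$;
\item[\rm(ii)] there is a relatively open dense subset of $\Omega$ on each compact part of which \eqref{U} holds with this $\kappa$ and some $a>0$.
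\end{enumerate}
If {\rm(A3)} holds too, then for each $\kappa>\kappa_\Omega$ there are $a>0$ and $N\in\mathbb N$ such that for each $(t,\bx)\in\Omega$:
\begin{enumerate}
\item[\rm(iii)] the set $\gph G_t\cap\ball[(\bx,0),a]$ is covered by $N$ $\kappa$-branches;
\item[\rm(iv)] for each $(x,y)$ in this set and each $\lambda>\kappa$, we have
\[
\|u-x\|\le\lambda\dist(y,G_t(u))
\]
for all $u\in\ball[\bx,a]$ outside at most $N-1$ annuli with centre $x$ and ratio $(\lambda+\kappa)/(\lambda-\kappa)$;
\item[\rm(v)] if $\dim X=n<\infty$, then for such $(x,y)$ and $\lambda$ and each $r>0$ we have
\[
\vol\big(E_\lambda(x,y)\cap\ball[x,r]\big)\le(N-1)(\kappa/\lambda)^n\vol\ball[x,r].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix any $(t,\bx)\in\Omega$ and any $\kappa>k>\sigma(G_t;\bx,0)$. Choose $\mu\in(0,1/k)$ with $k/(1-k\mu)<\kappa$. Choose $\rho>0$ such that $\subreg(G_t;\cdot)<k$ on $\gph G_t\cap\ball[(\bx,0),\rho]$. Apply Lemma~\ref{lemLoc} with $H=G_t$. By \eqref{pert} and Remark~\ref{remLocal},
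\[
\subreg(G_s;x,y)<\kappa\quad\text{for each } s\in\ball[t,\delta]\text{ and }(x,y)\in\gph G_s\cap\ball((\bx,0),\delta).
\]
So the finite function $(t,\bx)\mapsto\sigma(G_t;\bx,0)$ is upper semicontinuous on $\Omega$ and attains its maximum.

From now on let $\kappa>\kappa_\Omega$. Suppose that a number $\delta>0$ has been assigned to each point of $\Omega$. Cover $\Omega$ by finitely many of the corresponding sets $\ball(t_i,\delta_i)\times\ball(\bx_i,\delta_i/2)$, and put $a_0:=\min_i\delta_i/2$. Then for each $(t,\bx)\in\Omega$ there is $i$ such that
\begin{equation}\label{cover}
t\in\ball[t_i,\delta_i]\quad\text{and}\quad\ball[(\bx,0),a_0]\subset\ball((\bx_i,0),\delta_i).
\end{equation}
With the numbers $\delta$ found above, this proves (i).

For (ii), let $\Omega_j$ consist of those $(t,\bx)\in\Omega$ for which $\|u-\bx\|\le\kappa\|f(t,u)+w\|$ whenever $w\in F(u)$ and $\|u-\bx\|<1/j$. These sets increase with $j$. They are closed because $f$ is continuous, and they cover $\Omega$ by (i). By Baire's theorem the union of their relative interiors is dense in $\Omega$. Each compact part of this union lies in a single $\Omega_j$.

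Assume (A3). Fix any $(t,\bx)\in\Omega$, take the model $H$ from (A3), and choose $k$ and $\mu$ as above. By Theorem~\ref{thmLocal} there is $\rho>0$ such that finitely many $k$-branches cover $\gph H\cap\ball[(\bx,0),\rho]$. By Lemma~\ref{lemLoc} and \eqref{pert}, the same number of $\kappa$-branches covers $\Gamma_s$ for each $s\in\ball[t,\delta]$. Now \eqref{cover} gives $a_0$ and $N$ such that, for each $(t,\bx)\in\Omega$, the set $S:=\gph G_t\cap\ball[(\bx,0),a_0]$ is covered by $N$ $\kappa$-branches.

Put $a:=a_0\min\{1/2,\kappa/4\}$. Then (iii) holds, and
\begin{equation}\label{trunc}
\|u-x\|\le2a\le\kappa\|v-y\|\quad\text{whenever}\quad x,u\in\ball[\bx,a],\ \|y\|\le a,\ \|v\|>a_0.
\end{equation}
Hence for each $u\in E_\lambda(x,y)$ there is $v$ with $(u,v)\in S$ and $\|u-x\|>\lambda\|v-y\|$. Lemma~\ref{lemAnnuli} yields (iv) and (v).
\end{proof}

\begin{remark}
Part (i) is false for $\kappa<\kappa_\Omega$, by the definition of $\kappa_\Omega$. By Example~\ref{exAbs}, the set omitted in (ii) can be any closed nowhere dense part of a trajectory. In the same example $\kappa_\Omega=1$ and $N=2$, and \eqref{absbad} shows that the ratio in (iv) is exact in the limit $\kappa\downarrow\kappa_\Omega$. By Example~\ref{exZigzag}, (iii) and (iv) can fail for all choices of the constants if (A3) is dropped.
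\end{remark}

\begin{remark}
The estimate \eqref{U} itself corresponds to the case $N=1$. Assume (A1) and (A2), and suppose that for each $(t,\bx)\in\Omega$ the graph of $G_t$ near $(\bx,0)$ is a single branch, with some constant. Then Lemma~\ref{lemLoc} together with \eqref{pert}, \eqref{cover} and \eqref{trunc} gives \eqref{U}.

No weaker local condition suffices for all $f$ and $\Omega$. Let $F$ be strongly metrically subregular around $(\bx,0)$, and suppose that its graph is not a branch in any neighborhood of this point. Then there are points $(x_j,y_j)$ and $(u_j,v_j)$ of $\gph F$ tending to $(\bx,0)$ with $\|u_j-x_j\|>j\|v_j-y_j\|$. Take $P:=Y$, $f(t,u):=-t$ and $\Omega:=\{(0,\bx)\}\cup\{(y_j,x_j):j\ge j_0\}$ with $j_0$ large. Then (A1) and (A2) hold, and \eqref{U} fails.
\end{remark}

In Theorem~\ref{thmMain} the number $N$ may grow as $\kappa\downarrow\kappa_\Omega$, and the proof gives no rate. For definable mappings we now determine the cost of approaching $\kappa_\Omega$. The spaces $\R^n$ and $\R^m$ carry the Euclidean norms. The finite subcover in \eqref{cover} changes with the accuracy, so we first need bounds that hold for all linearizations at once.

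\begin{proposition}\label{propQuant}
Let the graph of $F:\R^n\tto\R^m$ be bounded and definable in a polynomially bounded structure, and let $L,\kappa>0$. For a matrix $A$ with $\|A\|\le L$ and for $k\in[\kappa,2\kappa]$, put
\[
S=S(A,k):=\{(u,v)\in\gph(A+F):\subreg(A+F;u,v)\le k\}.
\]
There are positive integers $N_0,M,q,C_0$ such that for all these $A,k$ and each $(x,y)\in\R^n\times\R^m$:
\begin{enumerate}
\item[\rm(i)] the set $S$ is covered by $N_0$ $2k$-branches;
\item[\rm(ii)] for each $\eta\in(0,1/2]$ the set
\[
R:=\{\|u-x\|:(u,v)\in S,\ \|u-x\|>(1+\eta)k\|v-y\|\}
\]
is covered by $M$ intervals of the form $[r,\eta^{-q}r]$ with $r>0$;
\item[\rm(iii)] for each $\eta\in(0,1/16]$ there is a set $Z\subset\R^n$ of at most $C_0\log\log(1/\eta)$ points such that
\[
\dist(u,Z)\le(1+\eta)k\|v-y\|\quad\text{for each}\quad(u,v)\in S.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix any $\eta\in(0,1]$, and split $\gph F$ by Lemma~\ref{lemFlat} with a tolerance $\eta'$. The linear mapping $(u,v)\mapsto(u,v+Au)$ and its inverse have norm at most $1+L$. So the images of the pieces split $\gph(A+F)$ with the tolerance $(1+L)^2\eta'$. At points of $S$ the tangent cone to this graph lies in $K_k$. By \eqref{cone} we can choose $\eta'$, depending only on $\eta$, $L$ and $\kappa$, so that each piece meets $S$ in a $(1+\eta)k$-branch. Thus $S$ is covered by $N(\eta)$ such branches, with $N(\eta)$ independent of $A$ and $k$. Put $N_0:=N(1)$.

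(ii) The sets $R$ form a definable family with the parameters $(A,k,x,y,\eta)$. Hence each of them has at most $M$ components, where $M$ does not depend on any of these parameters. For a fixed $\eta$, let $Q(\eta)$ be the supremum of $1$ and of all ratios $r'/r$ such that $0<r\le r'$ and $[r,r']\subset R$ for some admissible $(A,k,x,y)$.

Apply Lemma~\ref{lemAnnuli} to the covering by $(1+\eta/2)k$-branches, with $\lambda=(1+\eta)k$. It shows that $R$ is covered by $N(\eta/2)$ intervals of the form $[r,6r/\eta]$. Therefore
\[
Q(\eta)\le(6/\eta)^{N(\eta/2)}<\infty.
\]
The function $Q$ is definable and nonincreasing. Polynomial boundedness gives an integer $q$ with $Q(\eta)\le\eta^{-q}$ for small $\eta$. By monotonicity, after enlarging $q$, this holds for all $\eta\in(0,1/2]$. So each component of $R$ has a positive infimum $r$ and lies in $[r,\eta^{-q}r]$.

(iii) By (i) and Kirszbraun's theorem there are points $z_1,\dots,z_{N_0}$, depending on $y$, such that each $(u,v)\in S$ satisfies $\|u-z_i\|\le2k\|v-y\|$ for some $i$. Put
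\[
\eta_0:=1,\qquad\eta_1:=1/2,\qquad\eta_{j+1}:=\eta_j^2\quad(j\ge1).
\]
Let $J$ be the least index with $\eta_J\le\eta$. Then $J\le2+\log_2\log_2(1/\eta)$. For $1\le i\le N_0$ and $0\le j<J$ define
\[
S_{ij}:=\{(u,v)\in S:(1+\eta_{j+1})k\|v-y\|<\|u-z_i\|\le(1+\eta_j)k\|v-y\|\}.
\]
Use (ii) with $x=z_i$ and $\eta_{j+1}$, and subdivide the intervals. The numbers $\|u-z_i\|$ with $(u,v)\in S_{ij}$ are then covered by $4Mq$ intervals of the form $[r,\eta_{j+1}^{-1/4}r]$.

Fix a finite $\frac14$-net $D$ of the unit sphere of $\R^n$. Let $Z$ consist of the points $z_i$ and of the points $z_i+re$, where $e\in D$ and $r$ is the left end of one of the intervals belonging to $S_{ij}$ for some $j$. Then $Z$ has at most $N_0(1+4MqJ|D|)$ points, which is a bound of the required form.

Fix any $(u,v)\in S$. If it lies in no $S_{ij}$, then $\|u-z_i\|\le(1+\eta_J)k\|v-y\|$ for some $i$, and we are done. Otherwise let $(u,v)\in S_{ij}$, and let $\rho:=\|u-z_i\|$ belong to the interval $[r,\eta_{j+1}^{-1/4}r]$. Then
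\[
\rho-k\|v-y\|\le\frac{\eta_j}{1+\eta_j}\,\rho\le\frac{\eta_j\,\eta_{j+1}^{-1/4}}{1+\eta_j}\,r\le\frac34\,r,
\]
because the last coefficient of $r$ equals $2^{-3/4}$ for $j=0$ and $\sqrt{\eta_j}/(1+\eta_j)\le1/2$ for $j\ge1$. Choose $e\in D$ within $1/4$ of $(u-z_i)/\rho$. Then
\[
\|u-(z_i+re)\|\le(\rho-r)+r/4\le k\|v-y\|.\qedhere
\]
\end{proof}

In the next theorem, neither $f$ nor $\Omega$ has to be definable. If $\kappa_\Omega>0$, one may take $\kappa=\kappa_\Omega$.

\begin{theorem}\label{thmSharp}
Let $X=\R^n$ and $Y=\R^m$, and assume {\rm(A1)} and {\rm(A2)}. Suppose that $\gph F$ is definable in a polynomially bounded structure, and that $f(t,\cdot)$ is strictly differentiable at $\bx$ for each $(t,\bx)\in\Omega$. Let $\kappa>0$ satisfy $\kappa\ge\kappa_\Omega$. Then there is $C>0$ with the following property. For each $\eps\in(0,1/16]$ there is $a>0$ such that for each $(t,\bx)\in\Omega$:
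\begin{enumerate}
\item[\rm(i)] for each $(x,y)\in\gph G_t\cap\ball[(\bx,0),a]$ we have
\[
\|u-x\|\le(1+\eps)\kappa\dist(y,G_t(u))
\]
for all $u\in\ball[\bx,a]$ outside at most $C$ annuli with centre $x$ and ratio $\eps^{-C}$;
\item[\rm(ii)] for each $y\in\ball[0,a]$ there is a set $Z\subset\R^n$ of at most $C\log\log(1/\eps)$ points such that
\[
\dist(u,Z)\le(1+\eps)\kappa\dist(y,G_t(u))\quad\text{for each}\quad u\in\ball[\bx,a].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A(t,\bx)$ be the derivative of $f(t,\cdot)$ at $\bx$. Lemma~\ref{lemLoc}, with the model \eqref{lin} and $\mu=1$, gives $\|A(s,x)-A(t,\bx)\|\le1$ for $(s,x)\in\Omega$ near $(t,\bx)$. By compactness, there is $L>0$ with $\|A(t,\bx)\|\le L$ on $\Omega$.

Intersect $\gph F$ with an open ball containing the compact set $\{(\bx,-f(t,\bx)):(t,\bx)\in\Omega\}$, and apply Proposition~\ref{propQuant} to the resulting mapping. This fixes $N_0,M,q,C_0$ independently of $\eps$. Given $\eps$, put
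\[
\gamma:=\eps/7,\qquad k:=(1+\gamma)\kappa,\qquad\mu:=\gamma/(4k).
\]
Then $\kappa_\Omega<k\le2\kappa$ and
\begin{equation}\label{consts}
\frac{(1+\gamma)k}{1-(1+\gamma)k\mu}\le(1+\gamma)^2k\le(1+\eps)\kappa,\qquad\frac{2k}{1-2k\mu}\le3k,\qquad3k\mu\le\gamma.
\end{equation}

Fix any $(t,\bx)\in\Omega$. Let $A:=A(t,\bx)$ and $c:=f(t,\bx)-A\bx$, and let $H$ be the model \eqref{lin}. Since $\sigma(H;\bx,0)<k$, there is $\rho>0$ such that $\gph H\cap\ball[(\bx,0),\rho]\subset S(A,k)+(0,c)$. Take $\delta$ from Lemma~\ref{lemLoc}, fix any $s\in\ball[t,\delta]$, and put $h:=g_s+c$. Then $h$ is $\mu$-Lipschitz on $\ball[\bx,\delta]$, and
\[
(u,v-h(u))\in S(A,k)\quad\text{for each}\quad(u,v)\in\Gamma_s.
\]

First fix any $(x,y)\in\Gamma_s$. If $(u,v)\in\Gamma_s$ and $\|u-x\|>(1+\eps)\kappa\|v-y\|$, then \eqref{pert} and \eqref{consts} imply
\[
\|u-x\|>(1+\gamma)k\,\|(v-h(u))-(y-h(x))\|.
\]
By Proposition~\ref{propQuant}(ii), all such $u$ lie in $M$ annuli with centre $x$ and ratio $\gamma^{-q}\le\eps^{-2q}$.

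Next fix any $y\in\R^m$. By Proposition~\ref{propQuant}(i), \eqref{pert} and \eqref{consts}, the set $\Gamma_s$ is covered by $N_0$ $3k$-branches. Kirszbraun's theorem gives points $z_1,\dots,z_{N_0}$ such that each $(u,v)\in\Gamma_s$ satisfies $\|u-z_i\|\le3k\|v-y\|$ for some $i$. Projecting onto $\ball[\bx,\delta]$, we may assume that the $z_i$ lie in this ball. Put $y_i:=y-h(z_i)$. For $(u,v)$ and $i$ as above,
\[
\|v-h(u)-y_i\|\le\|v-y\|+\mu\|u-z_i\|\le(1+\gamma)\|v-y\|.
\]
Let $Z_i$ be the set given by Proposition~\ref{propQuant}(iii) for $y_i$ and $\eta=\gamma$. The union $Z$ of the sets $Z_i$ has at most $N_0C_0\log\log(7/\eps)$ points, and
\[
\dist(u,Z)\le(1+\gamma)^2k\|v-y\|\le(1+\eps)\kappa\|v-y\|\quad\text{for each}\quad(u,v)\in\Gamma_s.
\]

By \eqref{cover} there is $a_0>0$ such that, for each $(t,\bx)\in\Omega$, both conclusions hold with $\gph G_t\cap\ball[(\bx,0),a_0]$ in place of $\Gamma_s$. Put $a:=a_0\min\{1/2,\kappa/4\}$ and add $\bx$ to $Z$. The values $v\in G_t(u)$ with $\|v\|>a_0$ are then handled by \eqref{trunc}. This gives (i) and (ii), with $C$ depending only on $N_0,M,q,C_0$.
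\end{proof}

The annuli in (i) occupy $O(\log(1/\eps))$ dyadic scales. This order is optimal: by \eqref{absbad}, in Example~\ref{exAbs} the product of their ratios has to be at least $(2+\eps)/\eps$ when $x(t)>0$ is small. The last part of that example shows that $Z$ in (ii) cannot be required to consist of solutions. The following example shows that the order in (ii) is optimal too, however small $a$ is.

\begin{example}
For $s\in[0,1/3]$ put $\varphi(s):=s+\frac35s^3$ and $\ell(s):=s\sqrt{1+s^2}$. On this interval $\varphi'(s)\le\sqrt{1+4s^2}$. Define a semialgebraic mapping $F:\R\tto\R^3$ by
\[
\gph F:=\big\{\big(\tau^2\varphi(s),\,(\tau^2s,\tau^2s^2,\tau)\big):\tau\in[0,1],\ s\in[0,1/3]\big\}.
\]
Let $P:=[0,1]$, $f(t,u):=-(0,0,t)$ and $\Omega:=[0,1]\times\{0\}$.

We first check that $\kappa_\Omega=1$. At a point with $\tau>0$, each tangent vector $(\xi,\zeta)$ to the graph has the form
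\[
\xi=\varphi'(s)\alpha+2\tau\varphi(s)\beta,\qquad\zeta=(\alpha,2s\alpha,\beta)+2\tau\beta(s,s^2,0)
\]
with $\alpha,\beta\in\R$. Since $|\beta|\le\|\zeta\|$, we get
\[
|\xi|\le\|(\alpha,2s\alpha)\|+2\tau\varphi(s)|\beta|\le\|\zeta\|+2\tau\big(\ell(s)+\varphi(s)\big)|\beta|\le(1+6\tau s)\|\zeta\|.
\]
At the origin the modulus is at most $1$, because $|u|\le\|v\|$ on the graph. Further, $\tau s\to0$ when a point of the graph tends to $(0,(0,0,t))$. Hence $\kappa_\Omega\le1$ by Remark~\ref{remLocal}. The tangent vector $(1,(1,0,0))$ at points with $s=0$ and $\tau>0$ gives equality.

Let $\eps\in(0,1/16]$ and $a>0$, and choose $t\in(0,1]$ with $t^2\le a$. Suppose that a finite set $Z$ satisfies the estimate in Theorem~\ref{thmSharp}(ii) with $y=0$ and $\kappa=1$. The point $u=t^2\varphi(s)$ has residual at most $t^2\ell(s)$. So $t^{-2}Z$ meets each of the intervals
\[
I(s):=[\varphi(s)-(1+\eps)\ell(s),\ \varphi(s)+(1+\eps)\ell(s)].
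\]
Since $\ell(s)\le s+s^3/2$, we have $I(s)\subset[s^3/20,3s]$ whenever $s^2\ge40\eps$. For $s_j:=100^{-4^j}$, $j\ge0$, the intervals $[s_j^3/20,3s_j]$ are pairwise disjoint. Counting the indices with $s_j^2\ge40\eps$, we see that $Z$ has at least $\log_4\log(1/\eps)-O(1)$ points.
\end{example}

Finally, we consider a continuous solution $x:[0,T]\to X$ of the generalized equation
\[
p(t)\in f(t,x(t))+F(x(t)),\qquad t\in[0,T],
\]
with continuous $f$ and $p$. The results above apply with $P=[0,T]$, with $f(t,u)-p(t)$ in place of $f(t,u)$, and with $\Omega=\{(t,x(t)):t\in[0,T]\}$. In Hilbert spaces one obtains an estimate on a whole tube around the trajectory, with auxiliary points that move continuously.

\begin{theorem}\label{thmPath}
Let $X$ and $Y$ be Hilbert spaces, assume {\rm(A1)--(A3)} for these data, and let $\kappa>\kappa_\Omega$. Then there are $a>0$ and continuous mappings $z_1,\dots,z_N:[0,T]\to X$ such that, with $z_0:=x$,
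\[
\min_{0\le i\le N}\|u-z_i(t)\|\le\kappa\dist\big(p(t),f(t,u)+F(u)\big)
\]
for each $t\in[0,T]$ and each $u\in\ball[x(t),a]$. If $f(\cdot,u)-p$ is $\ell$-Lipschitz for each $u$ in a neighborhood of $x([0,T])$, then $z_1,\dots,z_N$ can be chosen $\kappa\ell$-Lipschitz.
\end{theorem}

\begin{proof}
Choose $k\in(\kappa_\Omega,\kappa)$ and $\mu\in(0,1/k)$ with $k/(1-k\mu)\le\kappa$. Fix any $t$, put $\bx:=x(t)$, and take the model $H$ from (A3). By Theorem~\ref{thmLocal} and Kirszbraun's theorem, there are $\rho>0$ and finitely many $k$-Lipschitz mappings $\psi_i:Y\to X$ such that each $(u,v)\in\gph H\cap\ball[(\bx,0),\rho]$ satisfies $u=\psi_i(v)$ for some $i$.

Take $\delta$ from Lemma~\ref{lemLoc}, and let $\pi$ be the projection onto $\ball[\bx,\delta]$. For $s\in I:=[0,T]\cap[t-\delta,t+\delta]$, the mapping $z\mapsto\psi_i(-g_s(\pi z))$ is a contraction of $X$ with the constant $k\mu$. Its fixed point $z_i(s)$ satisfies
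\[
\|z_i(s')-z_i(s)\|\le\kappa\,\|g_{s'}(\pi z_i(s))-g_s(\pi z_i(s))\|\quad\text{for each}\quad s,s'\in I.
\]
So $z_i$ is continuous. Under the additional assumption it is $\kappa\ell$-Lipschitz, provided that $\delta$ is small. Extend $z_i$ to $[0,T]$ by its values at the ends of $I$.

If $s\in I$ and $(u,v)\in\Gamma_s$, then $u=\psi_i(v-g_s(u))$ for some $i$. Hence $\|u-z_i(s)\|\le k\|v\|+k\mu\|u-z_i(s)\|$, and so $\|u-z_i(s)\|\le\kappa\|v\|$. Now collect the curves belonging to the finite subcover in \eqref{cover}. Choose $a$ as in \eqref{trunc}, and use $z_0$ for the values $v$ with $\|v\|>a_0$.
\end{proof}

\section{Conclusion}

Strong metric subregularity around the points of a compact set gives a uniform constant, arbitrarily close to the largest modulus, but in general no uniform radius. For piecewise flat graphs the only obstruction is a bounded number of other Lipschitz branches. A uniform radius is recovered by removing a bounded number of annuli or, in Hilbert spaces, by adding finitely many auxiliary points. For smooth perturbations of semialgebraic mappings, coming within a factor $1+\eps$ of the largest modulus costs of the order of $\log(1/\eps)$ scales or $\log\log(1/\eps)$ points in the worst case. Our constants are not explicit, and it would be useful for path-following methods to bound them in terms of the dimensions and the degrees of the data.

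\end{document}
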